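# A sample size transition in grouping predictors via network-wide metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Vidyashankar and McElroy (2024) group the predictors of a linear model by repeatedly removing from an implicit network all vertices whose degree centrality is within $\tau$ of the largest remaining one. This paper asks how many observations any method needs to recover these groups when the number $q$ of active predictors and the number of groups, of order $K=1/\tau$, both grow. For randomly drawn coefficients, the answer has a jump. If $K=o(q^{2/3})$, almost all predictors can be assigned correctly exactly when $n/\sigma^2\gg K^2$. Once $K$ is at least a constant multiple of $q^{2/3}$, the condition becomes $n/\sigma^2\gg K^4$, or $n/\sigma^2\gg q^4/K^2$ if the groups may be renumbered. Above the transition, the data can determine the exact rank of almost every predictor while no method finds the group number of more than a vanishing fraction. We also obtain the limiting error of the plug-in groups in closed form, and show that sequential testing is nearly optimal above the transition but not below it.

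## 1. Introduction

A regression with many active predictors is easier to interpret when predictors with similar effects are grouped. Park, Vidyashankar and McElroy (2024), henceforth PVM, do this through a complete graph on the predictors whose edge weights are functions of the regression coefficients. The vertex of largest degree, which we call an *anchor*, collects every vertex whose degree is within $\tau$ of its own. This cluster is removed and the step is repeated. Theorem 8 of PVM gives consistency of a sequential testing algorithm when the active set and $\tau$ are fixed.

With many predictors, however, the degrees fill an interval and leave no appreciable gaps between clusters. How large must the sample be then? The obvious guess is that it suffices to estimate each degree to within a small fraction of $\tau$, which takes $n\gg K^2$ observations for $K=1/\tau$. This overlooks the fact that each cluster boundary is set by the preceding anchor, so that an error at one boundary can pass to all later ones. We show that the guess is correct only when $K=o(q^{2/3})$.

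Earlier recovery results of this kind rest on separation. Shen and Huang (2010) and Ke, Fan and Wu (2015) recover groups of exactly equal coefficients separated by a gap. Gao (2017) finds phase transitions for ranking with separated latent positions. Shen and Kolaczyk (2026) determine the degree separation needed to find the top vertices of a noisy network. We assume no separation, and we know of no earlier sample size bound for the clusters of PVM with $K\to\infty$.

Several ingredients are known in other settings. The peeling rule is the leader algorithm (Hartigan, 1975) run on sorted input. On Poisson input its anchors are the registrations of a Type I counter (Feller, 1971). The effect we find is a form of noise sensitivity (Benjamini, Kalai and Schramm, 1999), a property of coalescing random walks studied by Tsirelson (2004). The closest probabilistic work is Howitt and Warren (2009), where a path of the Brownian web and its perturbation form a sticky pair. Like them, we measure stickiness by the growth of the expected distance between two paths. Here the paths can also slip past each other by whole clusters, and the degrees are dependent because each one involves every coefficient.

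The paper makes three contributions. First, we give necessary and sufficient sample sizes, over all methods and without logarithmic gaps. Second, we compute the limiting error of the plug-in clusters. Third, we compare the algorithm of PVM with these limits.

Section 2 sets up the problem. Sections 3, 4 and 5 present the three results in turn, and Section 6 concludes. Assumptions are collected in Appendix A and proofs in Appendix B.

## 2. The Implicit Network and its Clusters

We take the active predictor set as known, which can only strengthen the lower bounds. The model is
$$
\mathbf Y=\mathbf X\beta+\epsilon,\qquad \epsilon\sim \mathcal N(0,\sigma^2\mathbf I),
$$
where $\mathbf X$ is a well-conditioned $n\times q$ matrix. Write $N=n/\sigma^2$ and $s=N^{-1/2}$. The coefficients $\beta_1,\dots,\beta_q$ are drawn independently from a density $g$ on an interval $\mathcal X=[x_-,x_+]$.

**Definition 1.** The *implicit network* has weight $f(\beta_i,\beta_j)$ on the edge between $i$ and $j$. The *standardized degree centrality* of vertex $i$ is
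$$
D_i=\frac1{q-1}\sum_{j\ne i}f(\beta_i,\beta_j).
$$

**Definition 2** (PVM). Given a tolerance $t>0$ and clusters $1,\dots,k-1$, cluster $k$ consists of the unassigned vertices whose degree is within $t$ of the largest unassigned degree. The *label* $L_i^t(\beta)$ is the number of the cluster containing $i$. We write $L=L^\tau$.

We assume that the mean degree $d(x)=\int f(x,y)g(y)\,dy$ has a nonvanishing derivative, and put
$$
T=|d(x_+)-d(x_-)|,\qquad K=1/\tau,\qquad m=q/K .
$$
There are then about $TK$ clusters, with sizes of order $m$.

For symmetric $f$, the clustering coefficients of PVM satisfy $C_i-C_j=-2(D_i-D_j)/(q-2)$. All results therefore cover that metric as well, after replacing $f$ by $-f$ and rescaling the tolerance.

**Definition 3.** For label vectors $L,L'$, let $\ell(L,L')=q^{-1}\#\{i:L_i\ne L_i'\}$. Let $\ell^\circ(L,L')$ be the minimum of this quantity over all renumberings of the clusters of $L'$. The *optimal risks* are
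$$
\mathcal R=\inf_{\hat L}\mathbb E\,\ell(\hat L,L(\beta)),\qquad
\mathcal R^\circ=\inf_{\hat L}\mathbb E\,\ell^\circ(\hat L,L(\beta)).
$$
The expectations are over $\beta$ and $\epsilon$. The estimators may use $f,g,\sigma$ and $\tau$.

The first risk is relevant when cluster numbers matter, as they do in the consistency theorem and the multiple-split voting scheme of PVM. The second concerns only the partition.

## 3. Sample Size Needed to Detect the Clusters

Our main result determines when each risk vanishes. All limits are taken as $q\to\infty$.

**Theorem 1.** Suppose (A1)–(A4) hold.

**[1]** If $K/q^{2/3}\to0$, then
$$
\mathcal R\to0\iff\mathcal R^\circ\to0\iff N/K^2\to\infty .
$$

**[2]** If $\liminf K/q^{2/3}>0$, then
$$
\mathcal R\to0\iff N/K^4\to\infty,\qquad\quad
\mathcal R^\circ\to0\iff NK^2/q^4\to\infty .
$$

**[3]** If $K/q^{2/3}\to\infty$ and $N/K^4\to0$, then $\mathcal R\to1$.

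For both risks, the threshold jumps from $q^{4/3}$ to $q^{8/3}$ as $K$ reaches order $q^{2/3}$. For instance, $K=q^{0.6}$ requires $N\gg q^{1.2}$. At $K=q^{0.7}$, the partition requires $N\gg q^{2.6}$ and the labels require $N\gg q^{2.8}$.

Least squares gives $\beta_i$ its exact rank unless some $|\beta_i-\beta_j|$ is at most the absolute difference of the two estimation errors. This has probability $O(qs)$. Hence in the range $q^2\ll N\ll K^4$ of part [3], almost every predictor is ranked exactly, yet every method mislabels almost every predictor.

**Interpretation.** The following heuristic explains the exponents. Consecutive anchors differ by $\tau$ plus a random overshoot of order $1/q$. The sum of $K$ overshoots fluctuates by $\sqrt K/q$. This is negligible compared with $\tau$ exactly when $K=o(q^{2/3})$, and then the boundaries can be located without identifying the anchors.

Otherwise the anchors must be tracked. Noise separates the estimated anchor from the true one with probability of order $qs$ per step. The gap then performs a fair random walk with steps of order $1/q$. The two sequences rejoin after a mean time of order $m$, and with probability of order $1/m$ they have slipped by one whole cluster. So the number of slips is of order $Kqs/m=sK^2$, while the time spent apart is governed by $qsm=sq^2/K$.

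## 4. Limiting Error of the Plug-in Clusters

Let $\hat\beta$ be the least squares estimator with each coordinate projected onto $\mathcal X$. The plug-in labels $L(\hat\beta)$ use neither $g$ nor $\sigma$. The next theorem gives their limiting error and is the main step towards Theorem 1.

Let $x^*$ be the endpoint of $\mathcal X$ at which $d$ is largest, let $I_\nu$ denote the modified Bessel function, and put
$$
\Gamma(x)=\frac2{\sqrt\pi}\left|\int_{x^*}^x d'(y)^2\,dy\right| .
$$

**Theorem 2.** Suppose (A1)–(A4) hold and $\mathbf X'\mathbf X=n\mathbf I$.

**[1]** If $K/q^{2/3}\to\infty$ and $sK^2\to b\in[0,\infty)$, then
$$
\mathbb E\,\ell(L(\hat\beta),L(\beta))\to1-\int_{\mathcal X}e^{-b\Gamma(x)}I_0(b\Gamma(x))\,g(x)\,dx .
$$

**[2]** If $K/q^{2/3}\to\infty$ and $sq^2/K\to\lambda\in[0,\infty)$, then
$$
\mathbb E\,\ell^\circ(L(\hat\beta),L(\beta))\to\frac14\int_{\mathcal X}\frac{\lambda g(x)^2}{\sqrt\pi\,|d'(x)|+\lambda g(x)^2}\,g(x)\,dx .
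$$

**[3]** Let $K/q^{2/3}$ have a finite positive limit, and let $sK^2\to b\in[0,\infty)$. Both expected losses tend to zero if $b=0$, and both stay bounded away from zero if $b>0$.

### 4.1 Examples

If $f(x,y)=x+y$ and $g$ is uniform on $[1,2]$, the limits in [1] and [2] are
$$
1-e^{-y}\{I_0(y)+I_1(y)\}\ \text{ with } y=\frac{2b}{\sqrt\pi},
\qquad\text{and}\qquad\frac{\lambda}{4(\sqrt\pi+\lambda)} .
$$

For uncorrelated covariates of unit variance and fixed $\sigma$, the transformed partial correlation used by PVM is $r(\beta_i)$, where $r(x)=\{1+x/\sqrt{x^2+\sigma^2}\}/2$. Their two example weights become
$$
\sqrt{2(1-r(x)^2)}+\sqrt{2(1-r(y)^2)}\qquad\text{and}\qquad\sqrt{r(x)^2+r(y)^2}.
$$
Each is smooth with a nonvanishing derivative in $x$, so both satisfy (A2).

## 5. Sequential Testing-Based Clustering

Algorithm 1 of PVM takes the unassigned vertex $v$ of largest estimated degree. Its cluster consists of $v$ and the unassigned $j$ satisfying
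$$
\hat D_v-\hat D_j\le\tau+z\,\hat\sigma_{vj},
$$
where $\hat\sigma_{vj}$ is a standard error and $z$ is a normal critical value. Let $\check L$ be the labels obtained by computing $\hat D$ from $\hat\beta$ and continuing until all vertices are assigned. We consider standard errors of the natural order $s$ and critical values of Bonferroni order.

**Theorem 3.** Suppose (A1)–(A4) hold, and that $cs\le\hat\sigma_{ij}\le Cs$ for all $i\ne j$ with probability tending to one, where $c,C>0$ are fixed. There is a constant $z_0$ such that the following hold whenever $z\ge z_0\sqrt{\log q}$.

**[1]** If $N/(z^2K^4)\to\infty$, then $\mathbb E\,\ell(\check L,L(\beta))\to0$.

**[2]** If $K=o(q^{2/3})$, this condition is also necessary.

For the loss $\ell$, the algorithm is thus within a factor $z^2$ of optimal at and above the transition. Below it, the algorithm loses a factor $z^2K^2$, because the allowance $z\hat\sigma_{vj}$ widens every cluster and the widenings accumulate.

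## 6. Concluding Remarks

The jump at $K\asymp q^{2/3}$ comes from the definition of the clusters, so no choice of estimator removes it. A different definition does. If the boundaries are placed at $\max_iD_i-k\tau$, the plug-in labels are consistent for every $K$ in (A4) once $N\gg K^2\log q$. Indeed, all degrees are then estimated to within $o(\tau)$, and by (5) below only $o(q)$ of them lie that close to a boundary.

Our results do not cover a non-monotone mean degree, such as that of $f(x,y)=(x-y)^2$. The estimator we use for Theorem 1[1] requires $g$. At $K\asymp q^{2/3}$ we determine the threshold but not the value of the limiting error.

## Appendix A. Regularity Conditions and Assumptions

**(A1)** The $\beta_i$ are i.i.d. and independent of $\epsilon$. Their density $g$ is fixed, positive and Lipschitz on the compact interval $\mathcal X$.

**(A2)** The function $f\in C^\infty(\mathcal X^2)$ is fixed, and $d'$ has no zero on $\mathcal X$.

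**(A3)** The design is deterministic, and the eigenvalues of $\mathbf X'\mathbf X/n$ are bounded away from zero and infinity. Both $n$ and $\sigma$ may depend on $q$.

**(A4)** $K\to\infty$, and $K\le q^{1-\varepsilon}$ for some fixed $\varepsilon\in(0,1)$.

## Appendix B. Proofs

We first reduce the problem to a Poisson model, and then compare the true and estimated anchors in that model. Theorems 2, 1 and 3 follow in that order. The letters $c,C$ denote positive constants that do not depend on $q$. After a reflection of $\mathcal X$ we may assume $d'<0$, so that $x^*=x_-$.

### B.1 Preliminaries

For $\mathbf x\in\mathcal X^q$, define
$$
G_{\mathbf x}(x)=\frac{\sum_jf(x,x_j)-f(x,x)}{q-1},\qquad
H_{\mathbf x}(x)=G_{\mathbf x}(x_-)-G_{\mathbf x}(x),\qquad H_0(x)=d(x_-)-d(x).
$$
Let $\mathrm{Lab}^t(\mathbf u)$ be the labels obtained by peeling a vector $\mathbf u$ from its *smallest* entry with tolerance $t$. Then $L^t(\mathbf x)=\mathrm{Lab}^t(H_{\mathbf x}(\mathbf x))$, where functions act coordinatewise. With $\|H\|=\sup_{\mathcal X}|H'|$,
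$$
\|H_{\mathbf x}-H_{\mathbf y}\|\le\frac Cq\sum_j|x_j-y_j|,\qquad
\mathbb E\|H_\beta-H_0\|\le Cq^{-1/2}. \tag{1}
$$
For the second bound, apply $\sup|u|\le|u(x_-)|+\int|u'|$ to $u=H_\beta'-H_0'$ and use pointwise variance bounds. Call $H$ *regular* if $H=H_{\mathbf x}$ for some $\mathbf x$ and $\|H-H_0\|\le q^{-2/5}$.

The label $\mathrm{Lab}^t_i(\mathbf u)$ is the largest number of terms in an increasing chain of entries that ends at $u_i$ and has all gaps greater than $t$. The earlier anchors together with $u_i$ form such a chain, and no such chain meets a cluster twice. Consequently,
$$
\bigl(u_i-u_j>t\ \Rightarrow\ u_i'-u_j'>t'\ \text{ for all }i,j\bigr)
\quad\Longrightarrow\quad \mathrm{Lab}^t(\mathbf u)\le\mathrm{Lab}^{t'}(\mathbf u'). \tag{2}
$$

Through Section B.4 we assume that the least squares errors are i.i.d. $\mathcal N(0,s^2)$ with $s\le C/(qm)$. This holds in each part of Theorem 2. Statements that involve only $\beta$ hold in general, since we may take $s=0$. Put
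$$
\gamma=\min(\tau q^{-\varepsilon/2},q^{-1/2}),\quad
\rho=\frac{\log^2q}{q},\quad
\bar s=s+\min\Bigl(\tau^2,\frac1{qm}\Bigr),\quad
\eta=(1+\|H_0\|)\,\bar s\log q .
$$
Then $\eta\ll q^{-1}\ll\rho\ll\gamma\ll\tau$. More precisely, $q\eta\le Cq^{-\varepsilon}\log q$, $q\gamma\ge q^{\varepsilon/2}$ and $\bar s\ge q^{-2}$.

### B.2 Reduction to a Poisson model

Fix a regular $H$. Extend $H$ and $H_0$ linearly outside $\mathcal X$, and extend $g$ by the constant $g(x_+)$ to the right. Let $\Pi$ be a Poisson process of intensity $qg$ on $[x_-,\infty)$. Give each point $x$ an independent mark $\zeta=s\xi\,1\{|\xi|\le\log q\}$, with $\xi$ standard normal. The point has *true position* $H(x)$ and *displaced position* $H(x+\zeta)$, which differ by at most $\eta$.

The true positions have intensity $qp$, where $p=(g/H')\circ H^{-1}$. Denote the intensity of the displaced positions by $q\tilde p$. On $[\tau/3,\infty)$, both $p$ and $\tilde p$ are uniformly Lipschitz and lie between positive constants, and $|p-\tilde p|\le Cs$. Put $h=H'\circ H^{-1}$, and let $p_0,h_0$ correspond to $H_0$. On bounded sets, $|p-p_0|+|h-h_0|\le Cq^{-2/5}$. All estimates below are uniform over regular $H$.

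Let $F(u)$ be the smallest true position greater than $u$, capped at $u+\rho$. Define $\tilde F$ in the same way from the displaced positions. Both maps are nondecreasing, and
$$
F(u-\eta)-\eta\le\tilde F(u)\le F(u+\eta)+\eta . \tag{3}
$$
For $t\in[\tau/2,2\tau]$ and $k\le CK$, define the anchors
$$
A_1^t=F(0),\quad A^t_{k+1}=F(A_k^t+t),\qquad
\tilde A_1^t=\tilde F(-\eta),\quad\tilde A^t_{k+1}=\tilde F(\tilde A_k^t+t).
$$
The mean overshoot is
$$
\mu(u)=\mathbb EF(u)-u=\int_0^\rho\exp\Bigl(-q\int_u^{u+y}p\Bigr)dy,
$$
and $\tilde\mu$ is defined likewise. This formula gives, for $u,u'\ge\tau/3$,
$$
\mu(u)=\frac1{qp(u)}+O(q^{-2}),\qquad
|\mu(u)-\mu(u')|\le\frac{C|u-u'|}q,\qquad|\mu(u)-\tilde\mu(u)|\le\frac{Cs}q . \tag{4}
$$
The Lipschitz bound also holds for $\tilde\mu$. Finally, define deterministic cut points by
$$
\alpha_1^t=0,\qquad\alpha^t_{k+1}=\alpha_k^t+t+\frac1{qp_0(\alpha_k^t+t)} .
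$$

**Lemma 1.** In the Poisson model, uniformly in $k\le CK$:

(i) If $K=o(q^{2/3})$, then $\mathbb E|A_k^t-\alpha_k^t|=o(\tau)$.

(ii) If $t\le t'$, then $A_k^t\le A_k^{t'}$ and $\mathbb E(A_k^{t'}-A_k^t)\le CK(t'-t)$. The same holds for $\tilde A$.

*Proof.* Each step examines only points beyond those that determine the earlier anchors. By the strong Markov property, the conditional mean of the $k$th overshoot is $\mu(A_k^t+t)$, and its conditional variance is at most $Cq^{-2}$. The centered overshoots are martingale differences, so (4) gives
$$
\mathbb E|A_k^t-\alpha_k^t|\le\frac{C\sqrt K}q+CKq^{-7/5}+\frac Cq\sum_{j<k}\mathbb E|A_j^t-\alpha_j^t| .
$$
The first two terms are $o(\tau)$, and Gronwall's inequality proves (i).

In (ii), the ordering follows from monotonicity of $F$. By (4), the expected differences $y_k$ satisfy $y_1=0$ and $y_{k+1}\le(1+C/q)(y_k+t'-t)$. The argument for $\tilde A$ is identical. ∎

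In the regression model, $H_\beta$ depends on the very points being peeled. The next lemma removes this dependence, using the fact that the anchors examine only a small part of the sample. Its entropy step is the device of Csiszár (1984). To define anchors for the sample, mark each $\beta_i$ with its least squares error, truncated as above, and append an independent copy of $\Pi$ on $(x_+,\infty)$.

**Lemma 2.** There is a finitely valued function $\bar H$ of $\beta$ that satisfies $\|\bar H-H_\beta\|\le C\gamma$, is regular with probability tending to one, and has the following property. Fix a bounded number of deterministic tolerances, and compute all the anchors $A_k^t,\tilde A_k^t$ from the sample using $\bar H$. Let $\mathrm{TV}(H)$ be the total variation distance between their joint law given $\bar H=H$ and their law in the Poisson model for $H$. Then $\mathbb E[\mathrm{TV}(\bar H);\bar H\text{ regular}]\to0$.

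*Proof.* The derivatives of $H_{\mathbf x}$ of each order are bounded uniformly in $\mathbf x$ and $q$. For any integer $l$, piecewise Taylor approximation with rounded coefficients therefore yields a $\gamma$-net $\mathcal H\subset\{H_{\mathbf x}\}$ with $\log|\mathcal H|\le C_l\gamma^{-1/l}\log q$. Choose $l$ so that $\log|\mathcal H|\le Cq^{\varepsilon/4}$.

Cut $\mathcal X$ into $\lceil1/\gamma\rceil$ *bins* of equal $g$-mass. Cut each bin into $M=\lfloor\gamma/\rho\rfloor$ *cells* of equal mass. Round every $\beta_i$ to the left end of its bin, obtaining $\mathbf x$, and let $\bar H$ be an element of $\mathcal H$ nearest to $H_{\mathbf x}$. Then $\bar H$ depends only on the bin counts, and (1) gives the first two assertions.

Express the marked contents of each cell in common coordinates by means of the distribution function of $g$. Under the Poisson law $P$, the contents are i.i.d. The sample given $\bar H=H$ has law $Q=P(\cdot\mid\mathcal A_H)$, where $\mathcal A_H$ is the event that $\mathcal X$ contains $q$ points and $\bar H=H$. Both laws are invariant under permutations of the cells within each bin.

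Fix a regular $H$ and condition on the appended points. One evaluation of $F$ or $\tilde F$ reads $O(1)$ cells. Successive evaluations in one sequence are at least $c\tau$ apart, while bins have length $O(\gamma)$. The whole computation thus reads at most $r=O(1)$ cells in any bin.

Modify the computation so that its $i$th request for a new cell in a bin is answered with the contents of the $i$th cell of that bin. Permutation invariance, applied to each possible sequence of requests, shows that the law of the output is unchanged under both $P$ and $Q$. Hence $\mathrm{TV}(H)$ is at most the distance between the laws $Q_1,P_1$ of the first $r$ cells of all bins.

There are $\lfloor M/r\rfloor$ disjoint blocks of this form, all with the same marginal laws. Relative entropy with respect to a product measure is superadditive, so
$$
\lfloor M/r\rfloor\,\mathrm{KL}(Q_1\|P_1)\le\mathrm{KL}(Q\|P)=\log\{1/P(\mathcal A_H)\}.
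$$
Averaged over the law of $\bar H$, the right side equals the entropy of $\bar H$ plus $\log\{1/\mathbb P(\mathrm{Poisson}(q)=q)\}$. This is $O(q^{\varepsilon/4})=o(M)$. Pinsker's and Jensen's inequalities finish the proof. ∎

By union and Chernoff bounds, the following hold for the sample with probability tending to one:

- $\bar H$ is regular and no mark is truncated.
- No true position is within $2\eta$ of an end of $[0,\bar H(x_+)]$.
- Every subinterval of that range of length $\rho/2$ contains a true position.
- All bin counts are $1+o(1)$ times their mean.

We work on this event. The projection in $\hat\beta$ is then inactive, and $\|H_{\hat\beta}-\bar H\|\le C\gamma$. Neither the caps nor the appended points affect the label of any sample point. Thus $\mathrm{Lab}^t_i(\bar H(\beta))=k$ exactly when $\bar H(\beta_i)\in[A_k^t,A^t_{k+1})$, and likewise for $\hat\beta$ and $\tilde A$.

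Let $\#U$ count the true positions of the sample in an interval $U$. The bin counts give
$$
\#U\le Cq(|U|+\gamma),\qquad\quad\#U=q|U|\,p_0(u)+o(m). \tag{5}
$$
The first relation holds for every $U$. The second holds uniformly over $u\in U\subset[0,\bar H(x_+)]$ with $|U|\le C\tau$. Both also hold for the displaced positions and for the values $H_\beta(\beta_i)$, since these are within $O(\gamma)$ of the true positions. In particular, labels induced on the same positions by two sequences of cut points $(A_k)$ and $(A_k')$ satisfy
$$
\ell\le C\sum_{k\le CK}|A_k-A_k'|+o(1). \tag{6}
$$

**Lemma 3.** Let $t\in[\tau,3\tau/2]$ and $\mathrm{Cut}^t(u)=\#\{k:\alpha_k^t\le u\}$. The following tend to zero in probability:

(i) $\ell\bigl(L^t(\mathbf x),\mathrm{Lab}^t(\bar H(\mathbf x))\bigr)$, for $\mathbf x=\beta$ and for $\mathbf x=\hat\beta$;

(ii) $\ell\bigl(L^t(\beta),L^{t+\delta}(\beta)\bigr)$, if $0\le\delta=o(\tau^2)$;

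(iii) $\ell\bigl(L^t(\beta),\mathrm{Cut}^t(H_\beta(\beta))\bigr)$, if $K=o(q^{2/3})$.

*Proof.* Increments of $H_{\mathbf x}$ and $\bar H$ have ratio $1+O(\gamma)$. Put $\delta'=\delta+C\gamma\tau=o(\tau^2)$, with $\delta=0$ in (i). By (2), the two vectors compared in (i) or (ii) lie between $\mathrm{Lab}^{t+\delta'}(\bar H(\mathbf x))$ and $\mathrm{Lab}^{t-\delta'}(\bar H(\mathbf x))$. For these two labelings, Lemma 1(ii) shows that the sum in (6) has mean $O(K^2\delta')=o(1)$ in the Poisson model. By Lemma 2, it tends to zero in probability for the sample as well.

Part (iii) follows from (i), Lemma 1(i), Lemma 2 and (6). Passing from $\bar H$ to $H_\beta$ moves each position by $O(\gamma)$, which changes $o(q)$ values of $\mathrm{Cut}^t$ by (5). ∎

### B.3 Joint motion of the true and estimated anchors

We work in the Poisson model with $t=\tau$ and $\liminf K/q^{2/3}>0$. Then $\bar s\asymp s+\tau^2$, so $\tau/q=o(\bar s)$ and $\tau\eta=o(\bar s)$.

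Start from $(a_0,\tilde a_0)=(A_1,\tilde A_1)$ and write $\Delta_j=\tilde a_j-a_j$. If $|\Delta_j|\le2\tau/3$, both coordinates move to their next anchors, which we call a *joint step*. Otherwise only the smaller coordinate moves. After such a *solo step*, $|\Delta_{j+1}|=\tau/3+O(\rho)$. When $(a_j,\tilde a_j)=(A_k,\tilde A_l)$, put
$$
W_j=k-l,\qquad Z_j=W_j+\Delta_j/\tau .
$$
Sums over $j$ run over $0\le j<TK$. Every step changes $Z$ by at most $\rho/\tau$. Solo steps are therefore at least $c\tau/\rho$ steps apart, there are $o(K)$ of them, and $a_j=j\tau+o(1)$ uniformly.

The history $\mathcal F_j$ up to step $j$ is determined by the points with true position at most $\max(a_j,\tilde a_j)+\eta$. The next step examines true positions beyond $\min(a_j,\tilde a_j)+\tau-\eta$, which is larger because $|\Delta_j|\le2\tau/3+\rho$. By the strong Markov property, it sees a fresh Poisson process.

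Call state $j$ *near* if $|\Delta_j|\le3\eta$, and *far* otherwise. The initial state is near by (3). Define
$$
v_j=\frac1{m^2p_0(j\tau)^2},\qquad\kappa_j=\frac{sK\,h_0(j\tau)}{\sqrt\pi},\qquad
\chi_j=\bigl\{\mathbb E_\xi|\Delta_j-sh(a_j)\xi|-|\Delta_j|\bigr\}1_{\rm near},
$$
where $\mathbb E_\xi$ averages over a standard normal $\xi$. Note that $0\le\chi_j\le Cs$.

**Proposition 1.** Let $\phi:\mathbb R\to\mathbb C$ be a fixed Lipschitz function with distributional second derivative $\psi+\sum_{w\in\mathbb Z}e_w\delta_w$. Here $\psi$ is Lipschitz and 1-periodic, the $e_w$ are bounded, and $\delta_w$ is a point mass. Put $\Phi_j=\phi(Z_j)+e_{W_j}\chi_j/(2\tau)$, so that $\Phi_j=\phi(Z_j)+o(1)$ uniformly. Then
$$
\sum_j\Bigl|\mathbb E\Phi_{j+1}-\mathbb E\Phi_j-\mathbb E\bigl[v_j\psi(Z_j)1_{\rm far}+\kappa_je_{W_j}1_{\rm near}\bigr]\Bigr|=o(K/m^2).
$$
If $\psi=0$, the sum is also $o(1+sK^2)$.

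*Proof.* For a single joint step we condition on $\mathcal F_j$, drop the index $j$, and mark the next state with $+$. Write $J=\Delta^+-\Delta=\tilde S-S$, where $S,\tilde S\in[0,\rho]$ are the two overshoots. Events of probability $O(e^{-c\log^2q})$, such as an active cap or the truncation of a given mark, contribute $o(\bar s)$ to the expected distances below.

*Step 1: transitions between near and far.* Suppose $|\Delta|\le R/q$, where $R=\sqrt{\log q}$. Suppose also that the interval
$$
[\min(a,\tilde a)+\tau-\eta,\ \max(a,\tilde a)+\tau+\eta]
$$
contains no true position, and that one follows within distance $\rho/2$. Then (3) gives $|\Delta^+|\le\eta$. This event has probability at least $e^{-CR}$, and it has probability $1-O(q\eta)$ from a near state.

The expected number of transitions from near to far is thus $O(Kq\eta)$. Since the chain starts near, the same bound holds for transitions from far to near. It follows that the expected number of visits to $\{3\eta<|\Delta|\le R/q\}$ is $O(e^{CR}Kq\eta)=o(K)$.

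*Step 2: moments of $J$.* By (4), $\mathbb EJ=O(\tau/q)=o(\bar s)$. The variables $qp(a)S$ and $qp(a)\tilde S$ have uniform exponential tails and are asymptotically standard exponential. Hence $\mathbb E|J|^3=O(q^{-3})$.

If $|\Delta|>R/q$, then $\min\{S,R/(3q)\}$ and $\min\{\tilde S,R/(3q)\}$ depend on disjoint parts of $\Pi$. In that case
$$
\mathbb EJ^2=\frac{2+o(1)}{q^2p(a)^2}=(2+o(1))\,\tau^2v .
$$
In a near state, Step 1 gives $\mathbb EJ^2=O(\eta^2+q\eta\rho^2)=o(q^{-2})$.

*Step 3: growth of the distance.* We claim that
$$
\mathbb E(|\Delta^+|+\chi^+)-(|\Delta|+\chi)
=2\tau\kappa\,1_{\rm near}+O(\eta)\,1_{\rm far}\,\mathbb P(\text{next state near})+o(\bar s). \tag{7}
$$
If $\Delta>3\eta$, then (3) gives $\Delta^+\ge-\eta$. So $|\Delta^+|+\chi^+-\Delta^+$ vanishes unless the next state is near, and it is $O(\eta)$ in that case. Together with $\mathbb EJ=o(\bar s)$, this proves (7). The case $\Delta<-3\eta$ is symmetric.

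Now let the state be near. Put $u=a+\tau$ and $U=[u-4\eta,u+4\eta]$. Points with true position to the left of $U$ pass neither of the two thresholds, and those to the right pass both. Let $y$ be the first true position to the right of $U$. It is independent of the contents of $U$, and $\mathbb E(y-u)=(1+O(\tau+q\eta))/(qp(a))$. We split $\mathbb E(|\Delta^+|+\chi^+)$ according to the number of true positions in $U$.

*No point.* This has probability $1-O(q\eta)$, and then $a^+=y$ and $|\Delta^+|\le\eta$. Unless another point follows $y$ within $2\eta$, which has probability $O(q\eta)$, the gap $\Delta^+$ is the displacement of the point at $y$. That displacement is $sh(a)\xi'+O(\tau\eta)$, with $\xi'$ standard normal. The contribution of this case is
$$
sh(a)\,\mathbb E|\xi'-\xi|+O(\tau\eta+q\eta^2)+o(\bar s)=\frac{2sh(a)}{\sqrt\pi}+o(\bar s)=2\tau\kappa+o(\bar s).
$$

*One point.* Let it have true position $u+w$ and mark $\zeta$. It passes the true threshold when $w>0$. It passes the displaced threshold when $w+h(a)\zeta+O(\tau\eta)>\Delta$. If it passes both or neither, then $|\Delta^+|+\chi^+=O(\eta)$, which contributes $O(q\eta^2)=o(\bar s)$.

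If it passes exactly one, then $|\Delta^+|+\chi^+=y-u+O(\eta)$. For a given mark, the corresponding values of $w$ form the interval between $0$ and $\Delta-h(a)\zeta$, up to a set of measure $O(\tau\eta)$. This outcome therefore has probability
$$
qp(a)\bigl\{\mathbb E_\xi|\Delta-sh(a)\xi|+o(\bar s)\bigr\}.
$$
Multiplying by $\mathbb E(y-u)+O(\eta)$ gives the contribution $|\Delta|+\chi+o(\bar s)$.

*Two or more points.* The contribution is $O((q\eta)^2\rho)=o(\bar s)$.

Adding the three cases proves (7).

*Step 4: summation.* By (7) and Step 1, the nonnegative quantity $|\Delta|+\chi$ gains $O(K\bar s)$ in expectation over all joint steps. It starts at $O(\eta)=O(K\bar s)$ and loses at least $\tau/4$ in each solo step. The expected number of solo steps is therefore $O(K^2\bar s)$. Each changes $\Phi$ by $O(\rho/\tau)$, so together they contribute $o(K^2\bar s)$.

On $(w-1,w+1)$, write $\phi(z)=\phi_w(z)+e_w|z-w|/2$. Then $\phi_w''=\psi$, and $\phi_w'$ is bounded uniformly in $w$. During a joint step, $W$ is constant and $Z$ stays in $(W-1,W+1)$, so
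$$
\Phi=\phi_W(Z)+\frac{e_W}{2\tau}(|\Delta|+\chi).
$$
By Taylor's formula, the first term has expected increment
$$
\frac{\psi(Z)\,\mathbb EJ^2}{2\tau^2}+o(\bar s/\tau)+O(\mathrm{Lip}(\psi)\,m^{-3}).
$$
The second term is handled by (7). By Step 1, the errors not involving $\psi$ sum to $o(K^2\bar s)$. By Steps 1 and 2, those involving $\psi$ sum to $o(K/m^2)$, because the solo steps and the visits to $\{3\eta<|\Delta|\le R/q\}$ number $o(K)$ in expectation. Finally, $K^2\bar s\le1+sK^2$ and $K^2\bar s\le CK/m^2$. ∎

### B.4 Proof of Theorem 2

By Lemma 3(i), we may replace the two label vectors by those induced by $(A_k)$ and $(\tilde A_k)$. Consecutive anchors in either sequence are $\tau+o(\tau)$ apart. Suppose $a_j=A_k$. By (5), the true cluster $k$ has $mp_0(j\tau)+o(m)$ members. Of these,
$$
mp_0(j\tau)(1-|Z_j-w|)_++o(m)
$$
have estimated label $k-w$, and only boundedly many values of $w$ occur. Apart from $o(K)$ solo steps and $o(K)$ steps at the right end of the range, steps correspond one-to-one to true clusters. Hence
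$$
\ell=1-\tau\sum_jp_0(j\tau)(1-|Z_j|)_++o(1). \tag{8}
$$

Let $\langle z\rangle$ be the distance from $z$ to $\mathbb Z$. Under any renumbering, a true cluster retains at most its largest overlap with an estimated cluster, which is a fraction $1-\langle Z_j\rangle+o(1)$ of it. Conversely, fix $\delta>0$ and match each true cluster having $\langle Z_j\rangle\le\frac12-\delta$ with its largest overlap. This matching is injective, since the overlap also contains more than half of the estimated cluster. Thus
$$
o(1)\le\ell^\circ-\tau\sum_jp_0(j\tau)\langle Z_j\rangle\le C\tau\,\#\{j:\langle Z_j\rangle>\tfrac12-\delta\}+o(1). \tag{9}
$$
The expressions in (8) and (9) are bounded functions of the anchors. By Lemma 2, it suffices to evaluate their expectations in the Poisson model along an arbitrary sequence of regular $H$.

**Proof of [2].** Let $\psi$ be Lipschitz and 1-periodic, with mean $\bar\psi$. Let $\phi$ be the periodic function with $\phi(0)=\phi(1)=0$ and $\phi''=\psi$ on $(0,1)$. Then $e_w=-\bar\psi$ and $|\phi(z)|\le C\langle z\rangle$.

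Take $\omega\in C_c^1(0,T)$. Multiply the $j$th term of Proposition 1 by $\tau m^2\omega(j\tau)$ and sum by parts. Since $sKm^2\to\lambda$ and $m^2/K$ is bounded,
$$
\tau\sum_j\omega(j\tau)\Bigl\{\frac{\mathbb E[\psi(Z_j);\,{\rm far}]}{p_0(j\tau)^2}-\frac{\lambda h_0(j\tau)}{\sqrt\pi}\,\bar\psi\,\mathbb P(j\text{ near})\Bigr\}
=O\Bigl(\frac{m^2}K\,\tau\sum_j\mathbb E\langle Z_j\rangle\Bigr)+o(1). \tag{10}
$$
Here $m^2/K=q^2/K^3\to0$, so the right side vanishes. Consider the measures
$$
\tau\sum_j\delta_{j\tau}\otimes\mathbb P(Z_j\bmod1\in\cdot\,;\,{\rm far})
\qquad\text{and}\qquad\tau\sum_j\mathbb P(j\text{ near})\,\delta_{j\tau}
$$
on $[0,T]\times(\mathbb R/\mathbb Z)$ and $[0,T]$. Let $\nu_{\rm far}$ and $\nu_{\rm near}$ be joint subsequential weak limits. The first marginal of $\nu_{\rm far}$ and the measure $\nu_{\rm near}$ add up to Lebesgue measure. Equation (10) says that $\nu_{\rm far}(du,dz)=\Lambda(u)\,\nu_{\rm near}(du)\,dz$, where $\Lambda=\lambda h_0p_0^2/\sqrt\pi$. Therefore
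$$
\nu_{\rm far}(du,dz)=\frac{\Lambda(u)}{1+\Lambda(u)}\,du\,dz . \tag{11}
$$
Near states have $\langle Z_j\rangle=o(1)$, and $\int_0^1\langle z\rangle\,dz=\frac14$. Letting $q\to\infty$ and then $\delta\to0$ in (9) gives
$$
\mathbb E\ell^\circ\to\frac14\int_0^T\frac{\Lambda(u)}{1+\Lambda(u)}\,p_0(u)\,du .
$$
The substitution $u=H_0(x)$ yields the stated formula.

**Proof of [1].** Here $sKm^2=(sK^2)(m^2/K)\to0$. So (11) applies with $\lambda=0$, and $\tau\sum_j\mathbb P(j\text{ far})\to0$.

Fix $\theta\in[-\pi,\pi]$, and let $\phi^\theta$ be the piecewise linear interpolation of $w\mapsto e^{\mathrm i\theta w}$ on $\mathbb Z$. Then $\psi=0$ and $e_w=-2(1-\cos\theta)e^{\mathrm i\theta w}$. In a near state, $\Phi_j=e^{\mathrm i\theta W_j}+o(1)$. Since $\kappa_j=O(\tau)$, Proposition 1 gives
$$
\sum_j\bigl|\mathbb E\Phi_{j+1}-\{1-2\kappa_j(1-\cos\theta)\}\mathbb E\Phi_j\bigr|\to0,\qquad\mathbb E\Phi_0\to1 .
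$$
With $x=H_0^{-1}(j\tau)$, we have
$$
2\sum_{i<j}\kappa_i=\frac{2b}{\sqrt\pi}\int_0^{j\tau}h_0+o(1)=b\Gamma(x)+o(1).
$$
Solving the recursion gives $\mathbb E\phi^\theta(Z_j)=\exp\{-b\Gamma(x)(1-\cos\theta)\}+o(1)$, uniformly in $j$. The average of $\phi^\theta(z)$ over $\theta\in[-\pi,\pi]$ is $(1-|z|)_+$. By dominated convergence,
$$
\mathbb E(1-|Z_j|)_+=e^{-b\Gamma(x)}I_0(b\Gamma(x))+o(1)
$$
uniformly in $j$. Inserting this in (8) proves [1].

**Proof of [3].** If $b=0$, Proposition 1 with $\phi(z)=|z|$ gives $\mathbb E|Z_j|\le2\sum_i\kappa_i+o(1)\to0$, uniformly in $j$. By (8), $\mathbb E\ell^\circ\le\mathbb E\ell\to0$.

If $b>0$, then $sKm^2\to\lambda>0$, and (10) still holds. Suppose that $\tau\sum_j\mathbb E\langle Z_j\rangle\to0$ along a subsequence. The right side of (10) then vanishes, so (11) holds. But (11) implies $\tau\sum_j\mathbb E\langle Z_j\rangle\to\frac14\int_0^T\Lambda/(1+\Lambda)>0$, a contradiction. By (9), $\mathbb E\ell^\circ$ stays bounded away from zero, and so does $\mathbb E\ell$. ∎

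### B.5 Proof of Theorem 1

Let $\mathcal R(s)$ and $\mathcal R^\circ(s)$ be the optimal risks when one observes $V\sim\mathcal N(\beta,s^2\mathbf I)$. The unprojected least squares estimator is sufficient, and adding independent Gaussian noise cannot lower an optimal risk. Hence both functions are nondecreasing in $s$. By (A3), $\mathcal R(cs)\le\mathcal R\le\mathcal R(Cs)$, and likewise for $\mathcal R^\circ$. It therefore suffices to treat the observation $V$.

For the lower bounds, draw $\beta'$ from the posterior law given $V$, conditionally independently of $\beta$. Then $(\beta',V)$ and $(\beta,V)$ have the same law. We have
$$
2\mathcal R^\circ(s)\ge\mathbb E\,\ell^\circ(L(\beta'),L(\beta)),\qquad
\{1-\mathcal R(s)\}^2\le1-\mathbb E\,\ell(L(\beta'),L(\beta)). \tag{12}
$$
The first bound is the triangle inequality. The second follows from Jensen's inequality and
$$
\max_k\mathbb P(L_i(\beta)=k\mid V)^2\le\mathbb P(L_i(\beta)=L_i(\beta')\mid V).
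$$

In this paragraph, extend $g$ by zero outside $\mathcal X$, and let $\varphi_s$ be the $\mathcal N(0,s^2)$ density. The mean total variation distance between the posterior law of $\beta_i$ and $\mathcal N(V_i,s^2)$ is
$$
\frac12\iint|g(x)-(g*\varphi_s)(v)|\,\varphi_s(v-x)\,dx\,dv\le Cs,
$$
because $g$ has bounded variation. We can therefore construct i.i.d. standard normal $\xi_i$, independent of $\beta$, such that
$$
\mathbb P(\beta_i'\ne\beta_i+\sqrt2\,s\xi_i)\le Cs\quad\text{for each }i. \tag{13}
$$

**Proof of [2].** By passing to subsequences, assume that $K/q^{2/3}$ converges in $(0,\infty]$. Sufficiency is Theorem 2 with $b=0$ or $\lambda=0$. When the limit is finite, the two sample size conditions coincide.

For necessity, monotonicity reduces the two claims to $s=b/K^2$ and $s=\lambda K/q^2$, with fixed $b,\lambda>0$. In both cases $qs\to0$. By (13), $\beta'$ coincides with probability tending to one with a copy of $\hat\beta$ at noise level $\sqrt2\,s$. Theorem 2 and (12) then bound the respective risks away from zero.

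**Proof of [3].** For each fixed $b$, we eventually have $s\ge b/K^2$. Apply the preceding argument at noise level $b/K^2$, using the second bound in (12). The limit in Theorem 2[1] tends to one as $b\to\infty$, so $\mathcal R(s)\to1$.

**Proof of [1].** Suppose $s=o(\tau)$, and take $\hat L=\mathrm{Cut}^\tau(H_{\hat\beta}(\hat\beta))$. By (1), $\mathbb E|H_{\hat\beta}(\hat\beta_i)-H_\beta(\beta_i)|\le Cs$. So all but $o_P(q)$ of these differences are below $\sqrt{s\tau}=o(\tau)$. By (5), only $o_P(q)$ of the values $H_\beta(\beta_i)$ lie that close to a cut point. Lemma 3(iii) now gives $\mathcal R^\circ(s)\le\mathcal R(s)\to0$.

For necessity, take $s=b\tau$ with $b>0$ fixed. By (1), with probability tending to one, every cluster of $L(\beta)$ has diameter at most $C\tau$ in the coordinates $\beta$, and likewise for $\beta'$. Within a cluster $\mathcal C$ of $L(\beta)$, consider the sets
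$$
\{i\in\mathcal C:\xi_i>2C/b\}\qquad\text{and}\qquad\{i\in\mathcal C:\xi_i<0\}.
$$
After the exceptional indices of (13) are deleted, no cluster of $L(\beta')$ meets both sets. Any renumbering therefore misclassifies all remaining members of one of them.

Let $\theta=\mathbb P(\xi_1>2C/b)>0$. Given $\beta$, the two set sizes are binomial with means at least $\theta|\mathcal C|$. Their minimum has mean at least $\theta|\mathcal C|-|\mathcal C|^{1/2}$. Summing over the $O(K)$ clusters gives
$$
\mathbb E\,\ell^\circ(L(\beta'),L(\beta))\ge\theta-C\sqrt{K/q}-Cs-o(1).
$$
By (12), both risks stay bounded away from zero. ∎

### B.6 Proof of Theorem 3

By (A3), Gaussian tail bounds and the smoothness of $f$, we have $\max_i|\hat D_i-D_i|\le Cs\sqrt{\log q}$ with probability tending to one. We work on this event and on the event bounding the standard errors.

If $\hat D_i-\hat D_j>\tau+Czs$, the algorithm cannot assign $j$ in a round that begins with $i$ unassigned. Thus $\check L_j>\check L_i$. Conversely, if $\check L_j=k$, the first $k-1$ anchors and $j$ form a chain whose estimated gaps exceed $\tau+czs$. For $z_0$ large, the chain description in Section B.1 gives, with new constants,
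$$
L^{\tau+Czs}(\beta)\le\check L\le L^{\tau+czs}(\beta)\le L^\tau(\beta). \tag{14}
$$
If $zs=o(\tau^2)$, part [1] follows from (14) and Lemma 3(ii).

Otherwise, along a subsequence, $czs\ge b\tau^2$ for some fixed $b\in(0,1/(2T))$. Put $t=\tau+b\tau^2$. By (2) and (14),
$$
\ell(\check L,L(\beta))\ge\ell(L^t(\beta),L^\tau(\beta)).
$$
The recursion for the cut points gives $\alpha_k^t-\alpha_k^\tau=(1+o(1))(k-1)b\tau^2$. For $TK/4\le k\le TK/2$, the intervals $[\alpha_k^\tau,\alpha_k^t)$ are therefore disjoint and have length at least $c\tau$. By (5), they contain a fraction of the values $H_\beta(\beta_i)$ that is bounded away from zero. On these intervals $\mathrm{Cut}^t\ne\mathrm{Cut}^\tau$. When $K=o(q^{2/3})$, Lemma 3(iii), applied at $t$ and at $\tau$, shows that the expected loss does not tend to zero. ∎
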